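\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Optimal spectral certificates for data-driven semidefinite least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the solution of a regularized least squares (LS) problem can violate a semidefinite (SD) constraint that has been dropped. For $N$ independent bounded samples and regularization weight $\rho$, the available distribution-free certificates have radius of order $1/(\rho\sqrt N)$. Under the hypotheses used by Fabiani and Simonetto, and for arbitrary convex side constraints, we reduce this order to $1/\sqrt{\rho N}+1/(\rho N^{3/4})$. We also replace their matrix variance by a Gaussian width. Two further radii cover the case in which the estimator is not assumed unbiased. Explicit instances show that all three radii are optimal in the worst case, up to universal constants.
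\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} estimation tasks ask for a least squares (LS) fit in which a matrix built from the unknowns has prescribed eigenvalue bounds. They lead to the semidefinite least squares (SDLS) problem
\begin{equation}\label{sdls}
\min_{x\in\mathcal X}\ \frac1N\|Ax-b\|^2+\rho\|x\|^2\quad\text{s.t.}\quad\Lambda(F(x))\subseteq[m,L].
\end{equation}
Here the rows $a_i^\top$ of $A$ and the entries $y_i$ of $b$ are data, $\mathcal X\subseteq\R^n$ is nonempty, closed and convex, $\rho>0$, and $\Lambda$ denotes the spectrum. The map $F(x)=F_0+G(x)$, with $G(x)=\sum_jx_jF_j\not\equiv0$, takes values in the symmetric $\ell\times\ell$ matrices. Norms are Euclidean for vectors and spectral for matrices.

The spectral constraint is the expensive part of \eqref{sdls}. Fabiani and Simonetto \cite{FS} proposed to drop it and to bound the resulting violation. They combine algorithmic stability \cite{BE} with the matrix McDiarmid inequality \cite{Tropp} and obtain, at confidence $1-\delta$, the radius
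\begin{equation}\label{old}
\frac{4B}{\rho\sqrt N}\sqrt{\big\|\textstyle\sum_jF_j^2\big\|\ln(\ell/\delta)}.
\end{equation}
The stability constant $B$ is of order $RK$ when $R$ bounds the regressors and $K$ the residuals. Their proof takes the mean of the relaxed solution to be feasible for \eqref{sdls}.

Sharper stability arguments \cite{KZ}, recently freed of logarithmic factors \cite{NN}, bound the excess risk of strongly convex empirical minimization. They give a Euclidean error of order $RK\sqrt{\ln(1/\delta)}/(\rho\sqrt N)$, so the dependence on $\rho$ and $N$ is still that of \eqref{old}. Analyses of ridge regression \cite{HKZ,MR} and of convex-constrained LS \cite{Cha,vdGW,KPR} control prediction norms, which do not exploit the structure of $F$. Among these, \cite{KPR} is close in spirit, as it shows that the fluctuations of constrained LS can be much smaller than its bias. With fixed regressors and Gaussian noise, Gaussian concentration controls each linear functional of the solution. General bounded data admit no comparable principle, and we will see that they produce an additional term.

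Our contributions are the following:
\begin{enumerate}
\item We prove a certificate of order $1/\sqrt{\rho N}+1/(\rho N^{3/4})$ in the setting of \cite{FS}, and two certificates that need no unbiasedness. They hold for all $n$, $N$ and $\rho$ (Theorem~\ref{main}).
\item We adapt them to the covariance of the regressors, so that they remain useful as $\rho\to0$ (Theorem~\ref{adapted}). We then apply them to gradient descent on a learned quadratic (Theorem~\ref{gd}).
\item We show that each radius in Theorem~\ref{main} is attained up to a universal constant (Theorem~\ref{lower}).
\end{enumerate}
Throughout, $C$ and $c$ are positive universal constants that may change from line to line.

\section{Two SDLS problems}
Our bounds depend on $F$ only through
\[
\sigma=\max_{\|u\|=1}\|G(u)\|,\qquad \kappa=\big(\E\|G(g)\|\big)^2/\sigma^2,\qquad g\sim\mathcal N(0,I_n).
\]
One always has $\kappa\ge2/\pi$, $\sigma^2\le\|\sum_jF_j^2\|$, and $\sigma^2\kappa\le C\|\sum_jF_j^2\|\ln(2\ell)$ \cite[\S4]{Tropp}.

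\begin{example}[Learning a quadratic function \cite{FS}]\label{quad}
For $p\in[-1,1]^{\ell-1}$ and $\tilde p=(p,1)$, write a quadratic function as $f(p)=\tilde p^\top\Theta\tilde p$ with $\Theta$ symmetric. Let $x$ and $a$ be the coordinates of $\Theta$ and $\tilde p\tilde p^\top$ in a Frobenius-orthonormal basis. Fitting $f$ to noisy values is then an LS problem with $\mathcal X=\R^n$ and $\|a\|\le\ell$. If $F(x)$ is $\Theta$, or its leading block $Q$ of size $\ell-1$, then $\sigma=1$ and $\kappa\le4\ell$, while $\|\sum_jF_j^2\|$ is of order $\ell$.\hfill$\square$
\end{example}

\begin{example}[Curvature constraints in feature space]
Consider the model $f(p)=x^\top\phi(p)$, $p\in\R^d$, with a bounded, twice differentiable feature map $\phi$. To bound the Hessian of $f$ at $k$ given points, let $F(x)$ be the block-diagonal matrix of these $k$ Hessians. A net of the unit sphere of $\R^d$ gives $\kappa\le C(d+\ln k)$, whatever the number of features.\hfill$\square$
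\end{example}

\section{Sharp finite-sample guarantees for SDLS}
Define the relaxed solution and its infinite-data counterpart by
\[
x_N=\arg\min_{x\in\mathcal X}\ \frac1N\|Ax-b\|^2+\rho\|x\|^2,\qquad
x_\infty=\arg\min_{x\in\mathcal X}\ \E(y-a^\top x)^2+\rho\|x\|^2 .
\]
As in \cite{FS}, data and solutions are bounded. We quantify this as follows.

\begin{standing}\label{ass}
The pairs $(a_i,y_i)$ are independent and identically distributed (i.i.d.) with support $\mathcal Z$. Every $(a,y)\in\mathcal Z$ satisfies $\|a\|\le R$, and $|y-a^\top x|\le K$ whenever $x$ is $x_\infty$ or a possible value of $x_N$.\hfill$\square$
\end{standing}

For instance, $K=Y+RB_0$ is admissible if $|y|\le Y$ and the solutions have norm at most $B_0$. No linear model is assumed. Given $\delta\in(0,1)$, set
\[
t=\ln\frac e\delta,\qquad \alpha=\frac{\sigma K}{\sqrt{\rho N}},\qquad \nu=\min\Big\{N,\frac{R^2}\rho\Big\},\qquad D=\min\{\kappa,\nu\}+\min\{1,\nu\}\,t .
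\]

\begin{theorem}\label{main}
Consider the following choices of a reference point $x^\star$ and a radius:
\[
\begin{array}{lll}
1)\ x^\star=\E x_N,&\mathcal X\text{ arbitrary},&\varepsilon_1=\alpha\big(\sqrt D+(\nu^2D/N)^{1/4}\big);\\[3pt]
2)\ x^\star=x_\infty,&\mathcal X\text{ affine},&\varepsilon_2=\alpha\big(\sqrt D+\nu/\sqrt N\big);\\[3pt]
3)\ x^\star=x_\infty,&\mathcal X\text{ arbitrary},&\varepsilon_3=\alpha\big(\sqrt D+\sqrt\nu\big).
\end{array}
\]
In case $j$, with probability at least $1-\delta$, we have $\|F(x_N)-F(x^\star)\|\le C\varepsilon_j$. In particular, if $\Lambda(F(x^\star))\subseteq[m,L]$, then on this event
\[
\Lambda(F(x_N))\subseteq[m-C\varepsilon_j,\ L+C\varepsilon_j].\tag*{$\square$}
\]
\end{theorem}

Case 1 is the hypothesis used in the proof of \cite[Th.~1]{FS}. Cases 2 and 3 follow the introduction of that paper, which describes $x^\star$ through unlimited data.

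The idea is to approximate a linear functional of $x_N$ by a difference of two optimal values. Optimal values react to the deletion of a sample more regularly than minimizers do, and the $N^{-3/4}$ term is the cost of the approximation.

\subsection{An auxiliary inequality}
For a finite family $S$ of samples, $S-i$ denotes $S$ without its member $i$. Under the hypothesis of the next lemma, the entropy method gives a Bernstein-type tail \cite[Ch.~6]{BLM}. We need a Gaussian tail, which we obtain by the coupling method of Marton \cite{Marton}, \cite[Ch.~8]{BLM}.

\begin{lemma}\label{loo}
Let $f$ be a measurable symmetric function of families of at most $N$ points of $\mathcal Z$. Suppose that $\sum_{i\in S}(f(S)-f(S-i))^2\le v^2$ for all such $S$. Evaluated at $N$ i.i.d. samples, it satisfies $\E e^{\lambda(f-\E f)}\le e^{108\lambda^2v^2}$ for all $\lambda\in\R$. Hence $\|f-\E f\|_{L^p}\le Cv\sqrt p$ for $p\ge1$.\hfill$\square$
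\end{lemma}
\begin{proof}
Among any $j$ members of $S$, one can be deleted at a cost of at most $v/\sqrt j$. Deleting all $j$ greedily therefore changes $f$ by at most $2v\sqrt j$. Fix $2N$ samples and view $f$ as a function of index sets. For two $N$-sets we get
\begin{equation}\label{holder}
|f(S)-f(S')|\le4v\sqrt{|S\setminus S'|}.
\end{equation}

For $|S|=j\ge N$, let $\bar f(S)=\E f(\theta)$, where $\theta$ is a uniform $N$-subset of $S$. For $j>N$, put $\Delta_i=\bar f(S-i)-\bar f(S)$. Then $\sum_i\Delta_i=0$ and
\[
\Delta_i=\tfrac Nj\big(\bar f(S-i)-\E[f(\theta)\mid i\in\theta]\big).
\]
Let $f_i$ be the average of $f$ over the $(N-1)$-subsets of $S-i$. The hypothesis gives $|\bar f(S-i)-f_i|\le v/\sqrt N$. Also, $\E[f(\theta)\mid i\in\theta]-f_i=\E[f(\theta)-f(\theta-i)\mid i\in\theta]$, and by Jensen's inequality the squares of these numbers sum to at most $jv^2/N$. Hence
\begin{equation}\label{incr}
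\textstyle\sum_{i\in S}\Delta_i^2\le4v^2N/j\le4v^2 .
\end{equation}

Let $U$ be the uniform law on $N$-subsets of $\{1,\dots,2N\}$, and let $U'$ be a law with relative entropy $H$ with respect to $U$. Draw $S_N\sim U'$ and delete its complement in uniformly random order, producing $S_{2N}\supset\dots\supset S_N$. Let $q_i/j$ be the probability, given the past, that $i$ is the element deleted from $S_j$. With $\psi(q)=q\ln q-q+1$, the chain rule reads
\[
H=\sum_{j>N}\E H_j,\qquad H_j=\frac1j\sum_{i\in S_j}\psi(q_i).
\]
Put $\omega=\frac1j\sum_i(q_i-2)_+$ and $q_i'=\min\{q_i,2\}+\omega$. We have $\psi(q)\ge(q-1)^2/3$ on $[0,2]$ and $\psi(q)\ge(q-1)/3$ for $q\ge2$. Thus the probability vectors $q/j$ and $q'/j$ are within total variation distance $\omega\le3H_j$, and $\frac1j\sum_i(q_i'-1)^2\le3H_j$.

Now build a second chain, starting from $S'_{2N}=S_{2N}$. At step $j$, choose a bijection $\pi:S_j\to S_j'$ that fixes $S_j\cap S_j'$. Draw $(i,i')$ from a maximal coupling of $q/j$ and $q'/j$, then delete $i$ from $S_j$ and $\pi(i')$ from $S_j'$. The size of $S_j\setminus S_j'$ does not grow if $i=i'$, and otherwise grows by at most one. Hence $\E|S_N\setminus S_N'|\le3H$. Telescoping $\bar f$ along the second chain, we obtain from $\sum_i\Delta_i=0$, \eqref{incr} and the Cauchy--Schwarz inequality that
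\[
|\E f(S_N')-\E_Uf|\le\sum_{j=N+1}^{2N}2v\,\E\sqrt{3H_j/j}\le2v\sqrt{3H}.
\]
With \eqref{holder}, this yields $|\E_{U'}f-\E_Uf|\le6v\sqrt{3H}$. By the Gibbs variational formula,
\[
\ln\E_Ue^{\lambda(f-\E_Uf)}\le\sup_{H\ge0}\big(6|\lambda|v\sqrt{3H}-H\big)=27\lambda^2v^2 .
\]
Finally, let the $2N$ samples be i.i.d. and $\theta\sim U$. Then $f(\theta)$ and $f(\theta^c)$ are independent copies of the variable of interest. Jensen's inequality, followed by Cauchy--Schwarz given the samples, gives $\E e^{\lambda(f-\E f)}\le\E e^{\lambda(f(\theta)-f(\theta^c))}\le e^{108\lambda^2v^2}$.
\end{proof}

\subsection{Fluctuations of a constrained minimizer}\label{sec:norm}
We work with a normalized problem. Let $\mathcal C\subseteq\R^n$ be nonempty, closed and convex, and let $\Omega$ be a quadratic function with $\nabla^2\Omega\succcurlyeq2I$. Assume that the residuals $r_i(\xi)=y_i-a_i^\top\xi$ lie in $[-1,1]$ for all $\xi\in\mathcal C$ and all possible samples. Let $h\in(0,1]$ be such that either $h=1$ or $\|a\|^2\le h$ on $\mathcal Z$, and put $\nu=Nh$. Write
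\[
J_S=\sum_{i\in S}r_i^2+\Omega,\qquad \bar J=N\,\E r_1^2+\Omega .
\]
Let $\xi_N$ minimize $J_S$ over $\mathcal C$ for $N$ i.i.d. samples, and let $\xi_\infty$ minimize $\bar J$ over $\mathcal C$.

\begin{proposition}\label{core}
We have $\E\|\xi_N-\xi_\infty\|^2\le8\nu$. Moreover, for $p\ge1$ and $D_p=\min\{\kappa,\nu\}+\min\{1,\nu\}p$,
\[
\big(\E\|G(\xi_N-\E\xi_N)\|^p\big)^{1/p}\le C\sigma\big(\sqrt{D_p}+(\nu^2D_p/N)^{1/4}\big).\tag*{$\square$}
\]
\end{proposition}
\begin{proof}
\emph{Step 1: deleting a sample.} For $z\in\R^n$, let $V_S(z)$ be the minimum of $J_S(\xi)-2z^\top\xi$ over $\mathcal C$, attained at $\xi_S^z$. Write $\xi_S=\xi_S^0$ and $\|e\|_S^2=\|e\|^2+\sum_{i\in S}(a_i^\top e)^2$. First-order optimality gives
\begin{equation}\label{growth}
J_S(\xi)-2z^\top\xi\ge V_S(z)+\|\xi-\xi_S^z\|_S^2,\qquad\xi\in\mathcal C .
\end{equation}
For $i\in S$ and $\xi,\xi'\in\mathcal C$ we also have
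\begin{equation}\label{lip}
|r_i^2(\xi)-r_i^2(\xi')|\le2|a_i^\top(\xi-\xi')|\le2\sqrt h\,\|\xi-\xi'\|_S .
\end{equation}
Define $E_i(z)=V_S(z)-V_{S-i}(z)-r_i^2(\xi_S^z)$. It is nonnegative, because $\xi_S^z$ is feasible for the problem without $i$. Let $d=\|\xi_{S-i}^z-\xi_S^z\|_S$. Evaluating \eqref{growth} at $\xi_{S-i}^z$ and using \eqref{lip} gives $E_i(z)\le2\sqrt h\,d-d^2$. Therefore
\begin{equation}\label{delete}
0\le E_i(z)\le h,\qquad\|\xi_{S-i}^z-\xi_S^z\|_S\le2\sqrt h .
\end{equation}

\emph{Step 2: one linear functional.} Fix a unit vector $u$ and $\tau>0$, and set
\[
f(S)=\frac{V_S(0)-V_S(\tau u)}{2\tau},\qquad e=\xi_S^{\tau u}-\xi_S .
\]
Feasibility of $\xi_S$, and \eqref{growth} with $z=0$, give
\begin{equation}\label{approx}
0\le f(S)-u^\top\xi_S\le\frac{2\tau u^\top e-\|e\|^2}{2\tau}\le\frac\tau2 .
\end{equation}
Add \eqref{growth} for $z=0$ and for $z=\tau u$, each evaluated at the other minimizer. This gives $\|e\|_S^2\le\tau\|e\|$, so $\sum_{i\in S}(a_i^\top e)^2\le\tau^2/4$. Furthermore,
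\[
2\tau\big(f(S)-f(S-i)\big)=r_i^2(\xi_S)-r_i^2(\xi_S^{\tau u})+E_i(0)-E_i(\tau u),
\]
which is at most $2|a_i^\top e|+h$ in absolute value. Thus Lemma~\ref{loo} applies with
\begin{equation}\label{v}
v=\tfrac12(1+\beta^2/\tau),\qquad\beta=(Nh^2)^{1/4}=(\nu^2/N)^{1/4}.
\end{equation}
Let $Y=\xi_N-\E\xi_N$. Taking $\tau=\beta p^{1/4}$ and using \eqref{approx}, we obtain
\begin{equation}\label{scalar}
\|u^\top Y\|_{L^p}\le C(\sqrt p+\beta p^{1/4}),\qquad p\ge1,\quad\|u\|=1 .
\end{equation}

\emph{Step 3: the spectral norm.} Let $T=\{\pm(w^\top F_jw)_{j=1}^n:\|w\|=1\}$. Then $\|G(x)\|=\max_{u\in T}u^\top x$ and $\max_{u\in T}\|u\|=\sigma$. Talagrand's majorizing measure theorem \cite[Th.~2.4.1]{Tal} provides sets $T_j\subseteq T$ with $|T_j|\le2^{2^j}$, and maps $\pi_j:T\to T_j$, such that
\[
\sup_{u\in T}\sum_{j\ge0}2^{j/2}\|u-\pi_ju\|\le C\,\E\max_{u\in T}u^\top g=C\sigma\sqrt\kappa .
\]
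Put $q=\kappa+p$, and let $j_0$ be the least integer with $2^{j_0}\ge q$. Let $W_{j_0}$ consist of the nonzero vectors of $T_{j_0}$, normalized to unit length. For $j>j_0$, form $W_j$ in the same way from $T_j-T_{j-1}$. Set
\[
Z_j=2^{-j/2}\max_{u\in W_j}|u^\top Y|,\qquad Z=\sup_{j\ge j_0}Z_j .
\]
Since $|W_j|\le2^{2^{j+1}}$ and $2^j\ge q$, \eqref{scalar} gives $\|Z_j\|_{L^{2^j}}\le\bar z:=C(1+\beta q^{-1/4})$. It follows that
\[
\E\Big(\frac Z{2\bar z}\Big)^q\le1+\sum_{j\ge j_0}\E\Big(\frac{Z_j}{2\bar z}\Big)^{2^j}\le2 .
\]
Expanding $u=\pi_{j_0}u+\sum_{j>j_0}(\pi_ju-\pi_{j-1}u)$ shows that $\|G(Y)\|\le C\sigma\sqrt q\,Z$. Hence
\[
(\E\|G(Y)\|^p)^{1/p}\le C\sigma(\sqrt q+\beta q^{1/4}).
\]
This is the second claim when $\nu\ge\max\{1,\kappa\}$, since then $D_p=q$.

\emph{Step 4: the Euclidean norm.} As in \cite{BM}, consider the empirical excess cost $\varphi(S)=J_S(\xi_\infty)-V_S(0)$. By \eqref{growth}, $\varphi(S)\ge\|\xi_S-\xi_\infty\|_S^2$. Let $S$ and $S'$ be i.i.d. families of sizes $N$ and $N+1$. Optimality of $\xi_\infty$, exchangeability, \eqref{lip} and \eqref{delete} yield
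\[
\E\varphi(S)\le\E\big[\bar J(\xi_S)-J_S(\xi_S)\big]=N\,\E\big[r_1^2(\xi_{S'-1})-r_1^2(\xi_{S'-2})\big]\le8\nu .
\]
This proves the first claim.

Next, $\varphi(S)-\varphi(S-i)=r_i^2(\xi_\infty)-r_i^2(\xi_S)-E_i(0)$. For $|S|\le N$, these differences form a vector of norm at most $2\sqrt{\varphi(S)}+\sqrt\nu$. Since $|\sqrt s-\sqrt{s'}|\le|s-s'|/\sqrt s$, Lemma~\ref{loo} applies to $\sqrt{\varphi+\nu}$ with $v=\sqrt5$. By \eqref{delete}, it also applies to $\|\xi_S-\xi_\infty\|$ with $v=2\sqrt\nu$. The better of the two bounds gives
\[
(\E\|\xi_N-\xi_\infty\|^p)^{1/p}\le3\sqrt\nu+C\sqrt{\min\{1,\nu\}p}.
\]
If $\nu<\max\{1,\kappa\}$, then $\min\{\kappa,\nu\}\ge2\nu/\pi$, so the right-hand side is at most $C\sqrt{D_p}$. Recentering at the mean costs a factor of two, and $\|G(Y)\|\le\sigma\|Y\|$ completes the proof.
\end{proof}

\subsection{Proof and discussion of Theorem~\ref{main}}
On an affine set the bias is of second order. We state this in a form that also serves in \S\ref{sec:adapt}.

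\begin{lemma}\label{bias}
Let $\Omega(\xi)=\xi^\top P\xi$ with $P\succ0$, and let $\xi_N$ and $\xi_\infty$ minimize $J_S$ and $\bar J$ over an affine set. Suppose that $\|a_i\|^2\le\nu/N$ and $|r_i(\xi_\infty)|\le1$. Put $M=P+\sum_{i=1}^Na_ia_i^\top$ and $M_1=M-a_1a_1^\top$, and define the events $\mathcal A=\{M\succcurlyeq I/6\}$ and $\mathcal A_1=\{M_1\succcurlyeq I/6\}$. Then
\[
\|\E[(\xi_N-\xi_\infty)\one_{\mathcal A}]\|\le30\,\nu/\sqrt N+12\sqrt{\nu N}\,\P(\mathcal A_1^c).\tag*{$\square$}
\]
\end{lemma}
\begin{proof}
Let $\zeta_i=a_ir_i(\xi_\infty)-\E[a_ir_i(\xi_\infty)]$, so that $\|\zeta_i\|\le2\sqrt{\nu/N}$. Project $a_i$ and $\zeta_i$ onto the direction space of the affine set, and compress $M$ and $M_1$ to it. This preserves all the bounds. The normal equations give $\xi_N-\xi_\infty=M^{-1}\sum_i\zeta_i$, so the expectation in question equals $N\E[M^{-1}\zeta_1\one_{\mathcal A}]$.

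We have $\mathcal A_1\subseteq\mathcal A$, and $\mathcal A\setminus\mathcal A_1$ contributes at most $12\sqrt{\nu N}\,\P(\mathcal A_1^c)$. By independence, $\E[M_1^{-1}\zeta_1\one_{\mathcal A_1}]=0$. Hence, for a unit vector $u$,
\[
\E[u^\top M^{-1}\zeta_1\one_{\mathcal A_1}]=-\E\big[(u^\top M^{-1}a_1)(a_1^\top M_1^{-1}\zeta_1)\one_{\mathcal A_1}\big].
\]
On $\mathcal A_1$, the second factor is at most $12\nu/N$ in absolute value. On $\mathcal A$ we have $\sum_i(u^\top M^{-1}a_i)^2\le6$, so exchangeability gives $\E[(u^\top M^{-1}a_1)^2\one_{\mathcal A}]\le6/N$. The claim follows because $12\sqrt6\le30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Intersect $\mathcal X$ with the slabs $\{x:|y-a^\top x|\le K\}$, $(a,y)\in\mathcal Z$. By Standing Assumption~\ref{ass}, this changes neither $x_N$ nor $x_\infty$. Substitute $x=K\xi/\sqrt{\rho N}$, replace $(a,y)$ by $(a/\sqrt{\rho N},\,y/K)$, and multiply the cost by $N/K^2$. This is the problem of \S\ref{sec:norm}, with $\Omega(\xi)=\|\xi\|^2$ and $h=\nu/N$. Case 1 follows from Proposition~\ref{core} with $p=t$ and Markov's inequality.

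Since $\varepsilon_1\le\frac32\varepsilon_2\le\frac32\varepsilon_3$, it remains to bound $\|\E\xi_N-\xi_\infty\|$. By Proposition~\ref{core} it is at most $\sqrt{8\nu}$. This proves case 3, and also case 2 when $\nu=N$. When $\nu<N$, case 2 follows from Lemma~\ref{bias} on the original affine set, where $P=I$ and $\P(\mathcal A_1^c)=0$.
\end{proof}

In terms of the original parameters,
\[
\varepsilon_1\le\sigma K\sqrt{\frac{\kappa+t}{\rho N}}+\frac{\sigma RK(\kappa+t)^{1/4}}{\rho N^{3/4}},\qquad
\varepsilon_2\le\sigma K\sqrt{\frac{\kappa+t}{\rho N}}+\frac{\sigma R^2K}{\rho^{3/2}N}.
\]
All three radii are at most $C\sigma RK\sqrt t/(\rho\sqrt N)$. For $\delta\le1/2$, they therefore exceed neither \eqref{old} nor the radius derived from \cite{NN} by more than a universal factor.

To see the gain, keep $R,K,\sigma,\kappa$ and $\delta$ fixed. The earlier radii tend to zero only if $\rho\gg N^{-1/2}$. In contrast, $\varepsilon_2\to0$ as soon as $\rho\gg N^{-2/3}$, and $\varepsilon_1\to0$ as soon as $\rho\gg N^{-3/4}$. There is also a gain in the dimension. In Example~\ref{quad} with $\rho=1$ and fixed $\delta$, \eqref{old} has order $K\sqrt{\ell^3\ln\ell/N}$, whereas $\varepsilon_2\le CK(\sqrt{\ell/N}+\ell^2/N)$.

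\begin{remark}[Numerical constants]
In case 1, the radius $\alpha\big(21\sqrt{D'}+10(\nu^2D'/N)^{1/4}\big)$ is valid, where $D'=\ell\ln9+\ln(2/\delta)$. Indeed, Lemma~\ref{loo}, \eqref{approx} and \eqref{v} give $|u^\top Y|\le\tau/2+v\sqrt{432D'}$ except with probability $2e^{-D'}$. Optimize over $\tau$ and use $\|G(Y)\|\le2\max_w|w^\top G(Y)w|$, where $w$ ranges over a $1/4$-net of the unit sphere with at most $9^\ell$ points.\hfill$\square$
\end{remark}

\begin{remark}[Centered noise]
Suppose that $\E[y\mid a]=a^\top x^\circ$ with $x^\circ\in\mathcal X$. Feasibility of $x^\circ$ alone gives no vanishing radius at fixed $\rho$. For example, take $\mathcal X=\R$, $a=y=1$, $F(x)=x$ and $m=1$; then $x_N=1/(1+\rho)$ for every $N$. With $\Sigma=\E aa^\top$ and $e=x_\infty-x^\circ$, optimality of $x_\infty$ gives $e^\top(\Sigma+\rho I)e\le-\rho\,e^\top x^\circ$. Thus cases 2 and 3 hold with $x^\star=x^\circ$ once $\sigma\rho\|x^\circ\|/(\rho+\lambda_{\min}(\Sigma))$ is added to the radius.\hfill$\square$
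\end{remark}

\subsection{Informative regressors}\label{sec:adapt}
The data may supply more curvature than the regularizer does. Let $\Gamma=\E aa^\top+\rho I$ and $\nu_\Gamma=\max\{1,\sup_{\mathcal Z}a^\top\Gamma^{-1}a\}$. Let $\sigma_\Gamma$ and $\kappa_\Gamma$ be the parameters $\sigma$ and $\kappa$ of the map $u\mapsto G(\Gamma^{-1/2}u)$.

\begin{theorem}\label{adapted}
If $N\ge24\nu_\Gamma\ln(4nN/\delta)$, then Theorem~\ref{main} holds with $(\alpha,\kappa,\nu)$ replaced by $(\sigma_\Gamma K/\sqrt N,\kappa_\Gamma,\nu_\Gamma)$.\hfill$\square$
\end{theorem}
\begin{proof}
Restrict $\mathcal X$ as before. Substitute $x=K(N\Gamma)^{-1/2}\xi$ and replace $(a,y)$ by $((N\Gamma)^{-1/2}a,\,y/K)$. We write $G$ for $G(\Gamma^{-1/2}\,\cdot)$ and drop the subscripts $\Gamma$. After multiplying the cost by $N/K^2$, we have $\Omega(\xi)=\xi^\top P\xi$ with $P=\rho\Gamma^{-1}$. Moreover, $P+N\E aa^\top=I$ and $\|a\|^2\le\nu/N$.

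Let $e$ be the difference of two possible minimizers, empirical or population. The residual bound gives $N\E(a^\top e)^2\le4N$. Adding the quadratic growth inequalities of the two problems gives $e^\top Pe\le N$. Hence $\|e\|\le\sqrt{5N}$.

We use the matrix Chernoff inequality \cite[Th.~1.1]{Tropp}. If $X$ is a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\varrho$, and $\mu=\lambda_{\min}(\E X)$, then $\P\{\lambda_{\min}(X)\le\mu/2\}\le ne^{-\mu/(8\varrho)}$. Call an index set $\mathcal I$ good if $P+\sum_{i\in\mathcal I}a_ia_i^\top\succcurlyeq I/6$. Splitting $P$ into $N$ equal summands, we see that a fixed $\mathcal I$ with $|\mathcal I|\ge N/3$ fails to be good with probability at most $p_0=\delta/(4N)$.

Divide the sample into two halves, each of size at least $N/3$, and let $\E_1$ and $\E_2$ be the expectations over them. Condition on a good first half and absorb its loss into $\Omega$. In the variable $\xi/\sqrt6$, Proposition~\ref{core} applies to the second half with $h=6\nu/N\le1$. It gives
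\[
\big(\E_2\|G(\xi_N-\E_2\xi_N)\|^t\big)^{1/t}\le C\bar\varepsilon,\qquad\bar\varepsilon=\sigma\big(\sqrt D+(\nu^2D/N)^{1/4}\big).
\]
The same holds with the halves exchanged. Now write
\[
\xi_N-\E\xi_N=(\xi_N-\E_2\xi_N)+\E_2(\xi_N-\E_1\xi_N),
\]
and apply $G$. In the last term, good second halves contribute at most $C\bar\varepsilon$ in $L^t$, by Jensen's inequality. The others contribute at most $\sigma\sqrt{5N}p_0\le\bar\varepsilon$. Markov's inequality on the event that the first half is good proves case 1, since $e^{-t}+p_0\le\delta$.

For cases 2 and 3, let $e=\xi_N-\xi_\infty$ and use the notation of Lemma~\ref{bias}. The event $\mathcal A^c$ contributes at most $\sqrt{5N}p_0\le1/\sqrt N$ to $\|\E e\|$. For affine $\mathcal X$, Lemma~\ref{bias} then gives $\|\E e\|\le34\nu/\sqrt N$. For general $\mathcal X$, the two optimality conditions give $e^\top Me\le e^\top\sum_i\zeta_i$. Hence $\E\|e\|\one_{\mathcal A}\le6\,\E\|\sum_i\zeta_i\|\le6\sqrt\nu$.
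\end{proof}

\section{Optimization over a learned quadratic}
In Example~\ref{quad}, take $F(x)=\Theta$, and let $\varepsilon=C\varepsilon_j$ be a radius from Theorem~\ref{main} or~\ref{adapted}. Let $f$ and $\hat f$ be the quadratics defined by $x^\star$ and $x_N$, with matrices $\Theta,\hat\Theta$ and leading blocks $Q,\hat Q$.

\begin{theorem}\label{gd}
Suppose that $\Lambda(Q)\subseteq[m,L]$, $\varepsilon<m$, and $0<\gamma<1/(L+\varepsilon)$. Let $p^\star$ minimize $f$. With probability at least $1-\delta$, the iterates $p_{k+1}=p_k-\gamma\nabla\hat f(p_k)$ converge linearly from every starting point, and
\[
\lim_{k\to\infty}\|p_k-p^\star\|\le\frac{\varepsilon\sqrt{1+\|p^\star\|^2}}{m-\varepsilon}.\tag*{$\square$}
\]
\end{theorem}
\begin{proof}
On the event $\|\hat\Theta-\Theta\|\le\varepsilon$, we have $\Lambda(\hat Q)\subseteq[m-\varepsilon,L+\varepsilon]$. Thus $\|I-2\gamma\hat Q\|<1$, and the iterates converge linearly to the minimizer $\hat p$ of $\hat f$. The vector $\hat Q(p^\star-\hat p)=\frac12\nabla(\hat f-f)(p^\star)$ consists of the first $\ell-1$ entries of $(\hat\Theta-\Theta)(p^\star,1)$, which gives the bound.
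\end{proof}

\section{Worst-case instances}
We finally show that no term of Theorem~\ref{main} can be reduced in general. For $\ell\ge2$, let $s$ denote the last $\ell-1$ entries of $x$, and take
\begin{equation}\label{arrow}
F(x)=LI+\begin{bmatrix}0&s^\top\\ s&0\end{bmatrix}.
\end{equation}
Then $\sigma=1$, $\frac2\pi(\ell-1)\le\kappa\le\ell-1$, and $\lambda_{\max}(F(x))=L+\|s\|$. The point $x=0$ satisfies the spectral constraint.

\begin{theorem}\label{lower}
Let $R,K,\rho>0$, $\ell\ge2$, $\delta\le1/200$ and $N\ge t$, and let $F$ be given by \eqref{arrow}. For each $j\in\{1,2,3\}$ there are $n$, $\mathcal X$ and a data distribution that satisfy Standing Assumption~\ref{ass} and case $j$ of Theorem~\ref{main} with $x^\star=0$, and for which
\[
\P\{\lambda_{\max}(F(x_N))\ge L+c\,\varepsilon_j\}>\delta.\tag*{$\square$}
\]
\end{theorem}

The fourth-root term comes from the square root of a sum of signs. This is essentially the classical example showing that Lipschitz concentration on the discrete cube needs convexity \cite[Ch.~1]{LT}. We realize it as a coordinate of a convex-constrained LS solution.

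\begin{proof}
We use the normalization from the proof of Theorem~\ref{main}. The cost is $\sum_ir_i^2+\|\xi\|^2$, we need $\|a\|^2\le h=\nu/N$, and residuals must lie in $[-1,1]$. It suffices to make $\|s\|$ exceed a constant multiple of each summand of $\varepsilon_j/\alpha$, with one instance per summand. Unused entries of $s$ do not enter the residuals and are zero at the optimum.

\emph{A common event.} Each sample draws, independently and uniformly, a sign $\eta$, a block $b\in\{1,\dots,d\}$ and a tag $k\in\{1,\dots,N^2\}$. The $N$ tags are distinct with probability at least $1/2$. Let $N_b$ be the number of samples in block $b$, let $T_b$ be the sum of their signs, and put $h'=\min\{d,\nu\}/N$. We claim that, for a suitable $d\le\ell-1$, with probability greater than $2\delta$,
\begin{equation}\label{event}
\sum_b\frac{h'T_b^2}{(1+h'N_b)^2}\ge cD,\qquad\sum_b|T_b|\ge c\sqrt{ND}.
\end{equation}

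Suppose first that $\min\{\kappa,\nu\}\ge t$. Take $d=\lfloor\min\{\ell-1,\nu\}\rfloor$, so that $D/4\le d\le N$. Then $\E T_b^2=N/d$ and $\E T_b^4\le4(N/d)^2$. The Paley--Zygmund inequality gives $\P\{T_b^2\ge N/(2d)\}\ge1/16$, and Markov's inequality gives $\P\{N_b>32N/d\}\le1/32$. So each block satisfies both $T_b^2\ge N/(2d)$ and $N_b\le32N/d$ with probability at least $1/32$. With probability at least $1/64>2\delta$, at least $d/64$ blocks do so, and \eqref{event} follows.

Otherwise $D\le2\min\{1,\nu\}t$, and we take $d=1$. Split the signs into $q=\lfloor t/6\rfloor\ge t/12$ groups, each of size at least $N/(2q)$. By the same Paley--Zygmund bound and symmetry, each group sum is at least $\sqrt{N/(4q)}$ with probability at least $1/32$. Hence $T_1\ge\sqrt{Nt/48}$ with probability at least $32^{-t/6}>2\delta$. This again gives \eqref{event}.

\emph{The term $\sqrt D$.} Take $\mathcal X=\R^{\ell-1}$, $a=\sqrt{h'}e_b$ and $y=\eta/2$. The solution is
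\[
s_b=\frac{\sqrt{h'}\,T_b}{2(1+h'N_b)}.
\]
Residuals lie in $[-1,1]$ because $|T_b|\le N_b$, and $\E\xi_N=\xi_\infty=0$. This instance belongs to all three cases, and $\|s\|\ge c\sqrt D$ on the event \eqref{event}.

\emph{The term $(\nu^2D/N)^{1/4}$.} Write $\xi=(u,s)$, where $u\in\R^{dN^2}$ is indexed by pairs $(b,k)$. Take $a=(\sqrt h\,e_{(b,k)},0)$ and $y=\eta/2$. Let $\mathcal G$ be the set of vectors in $\{0,\pm1\}^{dN^2}$ with exactly $N$ nonzero entries. For $g\in\mathcal G$, put $T_b(g)=\sum_kg_{(b,k)}$. Define
\[
\chi(z)=\operatorname{sign}(z)\sqrt{|z|},\qquad\phi_b(g)=\frac{\sqrt h}{10}\chi(T_b(g)),\qquad\theta=\frac{\sqrt h}{4(1+h)},
\]
and let $\mathcal X=\operatorname{conv}\{(\theta g,\phi(g)):g\in\mathcal G\}$. Residuals on $\mathcal X$ are at most $\frac12+\sqrt h\,\theta<1$ in absolute value. Since $\mathcal X=-\mathcal X$, reversing all signs reverses the solution. Hence $\E\xi_N=0$.

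When the tags are distinct, $g=\sum_i\eta_ie_{(b_i,k_i)}$ lies in $\mathcal G$. We claim that then $\xi_N=(\theta g,\phi(g))$. Half the gradient of the cost at this point is $(-\sqrt h\,g/4,\ \phi(g))$. The point is therefore optimal if, for every $g'\in\mathcal G$,
\begin{equation}\label{vi}
\phi(g)^\top\big(\phi(g)-\phi(g')\big)\le\frac{\sqrt h\,\theta}4\,g^\top(g-g').
\end{equation}
As $\|g\|=\|g'\|$, the right-hand side is at least $h\|g-g'\|^2/64$. For the left-hand side, note that
\[
\chi(z)\big(\chi(z)-\chi(z')\big)\le\tfrac32|z-z'| .
\]
For $z,z'$ of equal sign this holds with constant one, and for opposite signs it follows from $2\sqrt{|zz'|}\le|z|+|z'|$. Since $g-g'$ has integer entries, $\sum_b|T_b(g)-T_b(g')|\le\|g-g'\|^2$. So the left-hand side is at most $3h\|g-g'\|^2/200$, which proves \eqref{vi}.

The tags are independent of the event \eqref{event}. With probability greater than $\delta$, we thus have
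\[
\|s\|^2=\frac h{100}\sum_b|T_b|\ge c\,h\sqrt{ND}=c\sqrt{\nu^2D/N}.
\]
This settles case 1.

\emph{The term $\sqrt\nu$.} Keep the same data with $d=1$, and let $\mathcal X$ be the convex hull of $0$ and the points $(\theta g,\sqrt\nu/6)$, $g\in\mathcal G$. Then $\xi_\infty=0$, because $\E[ya]=0$ and $0\in\mathcal X$. For distinct tags, the point $(\theta g,\sqrt\nu/6)$ is optimal. Indeed, the optimality condition towards another nonzero generator reads $g^\top(g-g')\ge0$. Towards $0$ it reads $\nu/36\le\sqrt h\,\theta N/4$, and the last quantity is at least $\nu/32$. Hence $\|s\|=\sqrt\nu/6$ with probability at least $1/2$, which settles case 3.

\emph{The term $\nu/\sqrt N$.} This is the familiar second-order bias of misspecified regression; compare \cite{Lin}. If $\nu<2$, it is at most $2\sqrt D$, so let $\nu\ge2$. Take $\xi=(u,s)\in\R^{N^2}\times\R$ without constraints, and let $\eta'$ be a further independent sign. Set $y=\eta/4$ and
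\[
a=\big(0,\ N^{-1/2}\big)\ \text{ if }\eta=1,\qquad a=\big(\eta'\sqrt{h/2}\,e_k,\ N^{-1/2}\big)\ \text{ if }\eta=-1 .
\]
Then $\|a\|^2\le h$ and $\E[ya]=0$, so $\xi_\infty=0$. Comparison with the cost at $0$ gives $|s|\le\sqrt N/4$. Given $s$, each $u_k$ solves a scalar ridge problem with targets bounded by $1/2$, so $\sqrt{h/2}\,|u_k|\le1/2$. All residuals thus lie in $[-1,1]$.

Let $N_\pm$ count the samples with $\eta=\pm1$. With probability at least $1/4$, the tags are distinct and $N_+\ge N_-$. On this event, minimizing over $u$ multiplies the loss of each sample with $\eta=-1$ by $\omega=1/(1+h/2)$. Therefore
\[
s=\frac{N_+-\omega N_-}{4\sqrt N\,\big(1+(N_++\omega N_-)/N\big)}\ge\frac{(1-\omega)\sqrt N}{16}\ge\frac{\nu}{48\sqrt N}.
\]
This settles case 2.
\end{proof}

\section{Conclusion}
We have found the worst-case spectral violation of the relaxed SDLS solution, up to universal constants, under three feasibility hypotheses. In the setting of \cite{FS}, its order is $1/\sqrt{\rho N}+1/(\rho N^{3/4})$ for $R^2/N\le\rho\le R^2$. When only the population solution is feasible, the order $1/(\rho\sqrt N)$ can be improved on affine sets but not on general convex ones. Our lower bounds leave the dimension $n$ free, and our upper bounds use a uniform bound on the residuals. Certificates that depend on the residual variance instead, and that allow unbounded noise, remain to be developed.

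\end{document}
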